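# The Cost of Reusing a Curvature Pair: Tight Bounds for Principal-Subspace Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal-subspace Newton–gradient (PSNG) methods store an approximate leading Hessian eigenspace and a projected Hessian, and reuse this pair over many steps. We determine how fast any method can converge with such a pair, in the worst case over dimension and rank. Suppose that, at every point, the subspace error is at most $\delta\le1/2$ and the projected Hessian is correct within a factor $\chi$. Let $\kappa$ and $\kappa_\perp$ bound the condition numbers of the full and remaining spectra. For $\kappa_\perp\ge4$ and $2\le\chi\le\kappa$, relative accuracy $\varepsilon\le1/10$ takes

$$\Theta\Big(\Big[\sqrt{\kappa_\perp}+\sqrt\chi+\sqrt{\kappa_\perp\chi}\,\log\Big(1+\delta\sqrt{\tfrac{\kappa}{\kappa_\perp\chi}}\Big)\Big]\log\frac1\varepsilon\Big)$$

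gradients and Hessian–vector products (HVPs). The lower bound holds for randomized methods on quadratics. A deterministic method attains it on all strongly convex objectives satisfying these assumptions, without HVPs. On quadratics with vanishing errors and fixed $\kappa_\perp$, we also find the leading constant as $\varepsilon\to0$. Away from explicit transition scales, the optimal cost is an integer multiple of the ideal conjugate-gradient cost. These bounds quantify how much Hessian drift a stored pair can tolerate.

## 1 Introduction

When a few Hessian eigenvalues are much larger than the rest, treating their eigenspace separately can remove them from the convergence rate. Anonymous (2027) analyzes this idea through PSNG. The method stores an orthonormal basis $P\in\mathbb R^{d\times r}$ and a projected Hessian $\widetilde B$, and updates

$$x_{t+1}=x_t-M\nabla f(x_t),\qquad M:=P\widetilde B^{-1}P^\top+\eta(I-PP^\top).\tag{1.1}$$

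Its lazy variant keeps the pair until the iterates have traveled a distance $\omega$.

That analysis retains a rate governed by $\kappa_\perp$ under two restrictions. Its accuracy condition (3.2) forces a subspace error $\delta=O(1/\kappa)$. Its reuse condition (4.7) forces the Hessian drift $L_H\omega$ below the strong-convexity constant $\mu$, where $L_H$ is the Lipschitz constant of the Hessian. Both are sufficient conditions for one update rule, so they do not show when the stored information itself becomes inadequate.

We ask: *what is the best rate that any method can obtain from a pair of given quality?* The answer depends on an interaction between the two errors. With an exact projected Hessian, a constant subspace error costs only a constant factor. With an exact subspace, an outdated projected Hessian adds a separate cost. When both errors are present, the costs can multiply, and the large eigenvalues return through a logarithm.

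**Contributions.** Our results concern $\delta\le1/2$, known parameters, and exact arithmetic.

- *A lower bound for all methods.* On quadratics of sufficiently large rank and dimension, we prove the bound in the abstract for randomized methods, and extend it to $1\le\chi<2$.
- *A matching method.* When the spectral and pair bounds hold at every point, a gradient-only method attains this cost even if the Hessian varies.
- *Integer slowdown.* On quadratics with fixed $\kappa_\perp$, as $\delta$, $\chi-1$ and $\varepsilon$ vanish, the optimal cost per conjugate-gradient step tends to an explicit integer, except at transition scales.
- *Limits on reuse.* Suppose the leading eigenvalues lie near $L$ and the others are at most $L_\perp$. A Hessian drift $\Delta\in[L_\perp,L/16]$ then slows the best method by a factor of order $\log(L/L_\perp)/\log(L/\Delta)$, even if the entire old Hessian is stored.

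**Relation to prior work.** Deflation uses an exact projected matrix (Nicolaides, 1987), and its sensitivity to the subspace angle has been studied by Zhao (2013) and Kahl & Rittich (2017). These works analyze particular solvers. The closest complexity result is due to Kelner et al. (2022). For objectives that separate over unknown orthogonal subspaces, they prove nearly matching bounds involving a product of square roots of condition numbers and logarithms of the scale separation. We show that a product and a logarithm persist when the subspace is supplied to high accuracy, and we determine the accuracy at which they disappear. Our upper bound needs no separability. Appendix A credits the techniques we use.

## 2 Optimization with a Stored Curvature Pair

Write $H(x):=\nabla^2f(x)$, with eigenvalues in decreasing order. Fix $0<\mu\le L_\perp\le L$, and set $\kappa:=L/\mu$ and $\kappa_\perp:=L_\perp/\mu$. Throughout, $1\le r<d$, $0\le\delta\le1/2$, and $\chi\ge1$.

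**Assumption 2.1** (Spectrum)**.** The objective is $C^2$ on $\mathbb R^d$. For every $x$, we have $\mu I\preceq H(x)\preceq LI$ and $\lambda_{r+1}(H(x))\le L_\perp$.

**Assumption 2.2** (Quality of the pair)**.** For every $x$, the projector onto some leading rank-$r$ eigenspace of $H(x)$ is within $\delta$ of $PP^\top$ in spectral norm, and

$$\chi^{-1}\widetilde B\preceq P^\top H(x)P\preceq\widetilde B.$$

Any two-sided relative bound takes this form after rescaling $\widetilde B$. An exact projected Hessian has $\chi=1$.

**Query model.** A method receives the parameters, the pair, and a starting point $x_0$. Each query returns either a value and gradient or one HVP, at a point of its choice. All other computation is free. With probability at least $1/2$, its output must satisfy

$$f(x)-f(x^\star)\le\varepsilon^2[f(x_0)-f(x^\star)].$$

On a quadratic, $\varepsilon$ is the relative error in the norm $\|e\|_H:=(e^\top He)^{1/2}$. Let $N(\varepsilon)$ be the least number of queries that suffices for all instances, over all $d$ and $r$. Define $N_{\rm quad}(\varepsilon)\le N(\varepsilon)$ by restricting to quadratics.

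**The cost function.** For $z\ge1$, let

$$\rho(z):=\frac{\sqrt z-1}{\sqrt z+1},\qquad h(z):=\frac1{\log(1/\rho(z))},\qquad h(1):=0.$$

The worst-case cost of conjugate gradients at condition number $z>1$ is asymptotic to $h(z)\log(1/\varepsilon)$. We have $(\sqrt z-1)/2\le h(z)\le\sqrt z/2$, and hence $h(z)\ge\sqrt z/7$ for $z\ge2$. Define

$$Z:=\frac{\delta^2\kappa}{\kappa_\perp\chi},\qquad \Xi:=\sqrt{\kappa_\perp}+h(\chi)+\sqrt{\kappa_\perp}\,h(\chi)\log(1+\sqrt Z).\tag{2.1}$$

Constants hidden in the statements below are absolute.

## 3 Complexity on Strongly Convex Quadratics

We begin with the update (1.1), as a point of comparison.

**Proposition 3.1** (Accuracy needed by PSNG)**.** *Let $\chi=1$, and let $q_\star$ be the infimum over $\eta>0$ of the worst value of $\|I-MH\|_H$ on quadratic instances. Then*

$$1-q_\star=\Theta\big(1/(\kappa_\perp+\delta^2\kappa)\big).$$

PSNG therefore keeps its $\kappa_\perp$ dependence precisely when $\delta=O(\sqrt{L_\perp/L})$. The next result applies to every use of the pair.

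**Theorem 3.2** (Lower bound)**.** *If $\kappa_\perp\ge4$, $1\le\chi\le\kappa$, and $0<\varepsilon\le1/10$, then*

$$N_{\rm quad}(\varepsilon)=\Omega\big(\Xi\log(1/\varepsilon)\big).$$

The construction starts from a tridiagonal problem with condition number of order $\kappa_\perp$. We replace each link by a path of $k$ high-curvature coordinates, all inside the stored subspace. The coupling across this path decays like $\rho(\chi)^{k-1}$. We compensate by strengthening its two end links, which tilts the leading eigenspace. The tilt stays below $\delta$ as long as $Z\rho(\chi)^{k-1}\ge8$. Eliminating the inserted coordinates recovers the original problem, but crossing each link now takes $k+1$ queries.

The same construction gives the leading constant when the errors are small.

**Theorem 3.3** (Integer slowdown)**.** *Fix $\kappa_\perp>1$ and an integer $j\ge0$. Consider a sequence of parameters with $\delta\to0$, $\tau:=\chi-1\to0$, and $\varepsilon\to0$. With the convention $\tau^0=1$, suppose*

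$$\delta^2\kappa\,\tau^{j}\to0,\qquad\text{and, if }j\ge1,\qquad\delta^2\kappa\,\tau^{j-1}\to\infty.$$

*Then*

$$N_{\rm quad}(\varepsilon)=(j+1+o(1))\,h(\kappa_\perp)\log(1/\varepsilon).$$

For example, suppose the projected Hessian is exact. The full conjugate-gradient exponent is available when $\delta^2\kappa\to0$. When $\delta\to0$ but $\delta^2\kappa\to\infty$, exactly half of it is available. Appendix C proves the three results.

## 4 Complexity with a Varying Hessian

### 4.1 An Optimal Method

**Theorem 4.1** (Matching upper bound)**.** *Under Assumptions 2.1 and 2.2, for $0<\varepsilon\le1/10$, a deterministic method reaches accuracy $\varepsilon$ from any starting point with $O(\Xi\log(1/\varepsilon))$ gradients and no HVPs. In the range of Theorem 3.2, both $N(\varepsilon)$ and $N_{\rm quad}(\varepsilon)$ are therefore $\Theta(\Xi\log(1/\varepsilon))$.*

No eigengap or Hessian Lipschitz bound is needed. For $Z\le1$, Nesterov's method with a block-diagonal preconditioner suffices. For $Z>1$, we alternate gradient steps in the complement with approximate minimizations in the stored subspace. An accelerated proximal loop needs only a constant number of these alternations per step. Appendix D.1 gives the method and proof.

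### 4.2 Limits on Reuse

We next express both errors through a single drift bound.

**Corollary 4.2** (Cost of Hessian drift)**.** *Let $\kappa_\perp\ge4$, $0<\varepsilon\le1/10$, and $L_\perp\le\Delta\le L/16$. Keep Assumption 2.1. In place of a pair, give the method a symmetric matrix $H_s$ whose leading $r$ eigenvalues lie in $[L/2,L]$, whose other eigenvalues lie in $[\mu,L_\perp]$, and which satisfies $\|H(x)-H_s\|\le\Delta$ for all $x$. The optimal query count is*

$$\Theta\big(p\sqrt{\kappa_\perp}\log(1/\varepsilon)\big),\qquad p:=\frac{\log(L/L_\perp)}{\log(L/\Delta)}.$$

*On quadratics, for fixed $\kappa_\perp$ and fixed noninteger $p>1$, it is $(\lfloor p\rfloor+o(1))\,h(\kappa_\perp)\log(1/\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$.*

Thus a drift of $L^{1-1/p}L_\perp^{1/p}$, far above $\mu$, can be tolerated at a cost factor of order $p$. A drift proportional to $L$ forces a factor of order $\log(L/L_\perp)$.

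Here $H_s$ is simply a reference matrix. The lower bound also holds when the pair was computed from the objective itself, as in lazy PSNG.

**Proposition 4.3** (Local instances)**.** *Take the parameters of Corollary 4.2 and any $\omega>0$. The bound $\Omega(p\sqrt{\kappa_\perp}\log(1/\varepsilon))$ holds for the following instances.*

- *The objective is smooth on a convex neighborhood $\mathcal N$ of its minimizer. Queries and the output may lie anywhere in $\mathcal N$.*
- *On $\mathcal N$, we have $\frac\mu2I\preceq H\preceq LI$, $\lambda_{r+1}\le2L_\perp$, and $\lambda_r\ge L/4$, and the Hessian is $O(\Delta/\omega)$-Lipschitz.*
- *The pair is the exact leading eigenspace and projected Hessian at a point of $\mathcal N$ at distance $\omega$ from $x_0$.*

Large rank is necessary in Theorem 3.2, since $r$ HVPs recompute the projected Hessian of a quadratic. For deterministic methods, the better of full recomputation and pure reuse is optimal up to a constant.

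**Corollary 4.4** (When to refresh)**.** *In the range of Theorem 3.2, fix $r$ and leave $d$ unrestricted. The deterministic query complexity on quadratics is*

$$\Theta\big(\min\{\Xi\log(1/\varepsilon),\ r+\sqrt{\kappa_\perp}\log(1/\varepsilon)\}\big).$$

## 5 Conclusion

Under the stated assumptions, the single quantity $\Xi$ determines the cost of optimizing with a stored pair. The accuracy and drift conditions of the PSNG analysis can be relaxed substantially, but simultaneous errors in the subspace and projected Hessian impose a cost on every method. Our upper bounds assume that the pair retains its quality on all of $\mathbb R^d$. Remaining questions include the leading constant for nonquadratic objectives, the transitions between integer slowdowns, and a randomized version of Corollary 4.4.

## A Extended Related Work

**Two-level methods.** The preconditioner (1.1) is an additive subspace correction. Nabben & Vuik (2004) compare such corrections with deflation. Proposition 3.1 uses standard two-level estimates, and the quadratic case $\chi=1$ of Theorem 4.1 amounts to classical deflation. Nested solves across curvature scales also underlie the method of Kelner et al. (2022). Our outer loop is that of Monteiro & Svaiter (2013).

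**Lower bounds.** Tridiagonal instances and resisting rotations are classical (Nemirovski & Yudin, 1983; Nesterov, 2004). Chewi et al. (2024) use rotation invariance to replace adaptive queries by Gaussian vectors. Dereziński et al. (2026) develop this approach for linear systems without a stored pair. Lemma C.1 adapts their idea to rotations that preserve a known subspace.

## B Block Representation

Complete $P$ to an orthogonal matrix $[P,U]$ and write $x=Pu+Uv$. For a Hessian $H$, set

$$B:=P^\top HP,\quad E:=P^\top HU,\quad C:=U^\top HU,\quad K:=-B^{-1}E,\quad S:=C-E^\top B^{-1}E.$$

Completing the square gives

$$x^\top Hx=\|u-Kv\|_B^2+\|v\|_S^2.\tag{B.1}$$

**Lemma B.1.** *Under Assumptions 2.1 and 2.2, $\mu I\preceq S\preceq\frac{L_\perp}{1-\delta^2}I$ and $\|K\|\le4\delta$.*

*Proof.* Let $\theta:=\arcsin\delta\le\pi/6$, and let $\mathcal T$ be the trailing eigenspace. Every vector in either of $\mathcal T$ and $\operatorname{range}(U)$ makes an angle at most $\theta$ with the other subspace.

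By (B.1), $v^\top Sv=\min_ux^\top Hx\ge\mu\|v\|^2$. Each $v$ equals $U^\top x$ for some $x\in\mathcal T$ with $\|x\|\le\|v\|/\cos\theta$. This gives the upper bound on $S$.

For $z:=PKv+Uv$, we have $P^\top Hz=0$, so $Hz$ is within angle $\theta$ of $\mathcal T$. Applying $H^{-1}$ multiplies the tangent of this angle by at most $\lambda_{r+1}/\lambda_r\le1$. Hence $z$ is within angle $2\theta$ of $\operatorname{range}(U)$, and $\|Kv\|\le\tan(2\theta)\|v\|\le4\delta\|v\|$. □

**Scaled coordinates.** For the upper bounds, we may assume $\widetilde B\preceq2LI$. This is automatic if $\chi\le2$. Otherwise, replace $\widetilde B$ by $\widehat B:=2(\widetilde B^{-1}+L^{-1}I)^{-1}$. Then $B\preceq\widehat B\preceq2\chi B$, and doubling $\chi$ increases $\Xi$ by at most a constant factor.

Divide $f$ and $\widetilde B$ by $\mu$, and then use $\widetilde B^{1/2}u$ as the new variable $u$. With $A:=32\delta^2\kappa$, the blocks satisfy

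$$\chi^{-1}I\preceq B\preceq I,\qquad\|K\|^2\le A,\qquad I\preceq S\preceq\frac{\kappa_\perp}{1-\delta^2}I,\qquad C\preceq(2\kappa_\perp+A)I.\tag{B.2}$$

The last bound uses $C=S+K^\top BK$. Since $\|u\|^2\le2\|u-Kv\|^2+2A\|v\|^2$, we also have

$$\|u\|^2\le2\max\{\chi,A\}\,x^\top Hx,\qquad\|v\|^2\le x^\top Hx.\tag{B.3}$$

Upper bounds below use these coordinates. Lower bounds use the original ones.

## C Proofs for Strongly Convex Quadratics

Throughout the proofs, $\Lambda:=\log(1/\varepsilon)$.

### C.1 Proof of Proposition 3.1

The contraction factor is $\max_i|1-\lambda_i(MH)|$. In scaled coordinates, take $\eta^{-1}=2(2\kappa_\perp+A)$. Then $B=I$ and

$$x^\top Hx\le(\|u\|+\|v\|_C)^2\le\tfrac32(\|u\|^2+2\|v\|_C^2)\le\tfrac32x^\top M^{-1}x.$$

By (B.3), $M^{-1}\preceq O(\kappa_\perp+\delta^2\kappa)H$. This proves the lower bound on $1-q_\star$.

Conversely, take $H=\operatorname{diag}(L,L_\perp,\mu)$ and $P=(\sqrt{1-\delta^2},\delta,0)^\top$. Evaluating $x^\top Hx/x^\top M^{-1}x$ at $(-\delta,\sqrt{1-\delta^2},0)^\top$ shows that contraction requires $\eta[\delta^2L+(1-\delta^2)L_\perp]<2$. The third coordinate makes the factor at least $1-\eta\mu$. □

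### C.2 From tridiagonal matrices to query bounds

A *chain* is a symmetric tridiagonal matrix $J$ satisfying Assumptions 2.1 and 2.2, where the columns of $P$ are coordinate vectors and $\widetilde B=\beta I$. We call these coordinates *stored*.

**Lemma C.1.** *If $J$ is a chain and, for some index $m$,*

$$\varepsilon<\gamma:=\frac{|(J^{-1})_{1m}|}{\sqrt{(J^{-1})_{11}(J^{-1})_{mm}}},$$

*then $N_{\rm quad}(\varepsilon)\ge m-1$.*

*Proof.* Let $J$ have size $\bar m$, and identify $\mathbb R^d$ with the $\bar m\times\nu$ matrices. Split this space as $V_1\oplus V_2$ according to whether a row is stored. Let $Q=Q_1\oplus Q_2$ have independent Haar-distributed orthogonal blocks, and fix a unit vector $w\in\mathbb R^\nu$. With $J$ acting by left multiplication, define

$$H:=QJQ^\top,\qquad b:=Q(e_1w^\top),\qquad f(x):=\tfrac12x^\top Hx-b^\top x,\qquad x_0:=0.$$

Give the method a fixed basis of $V_1$ and the matrix $\beta I$. This is a valid instance, and the pair is independent of $Q$. Reveal $b$ for free, so that one product with $H$ answers any query. Fix the method's random seed, and suppose it makes $m-2$ queries.

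We sample $Q$ as the method runs. After $t$ queries, we maintain a subspace $W_t\subseteq\mathbb R^\nu$, starting from $W_0=\{0\}$. Let $Y_t$ consist of the matrices whose first $t+1$ rows lie in $W_t+\operatorname{span}(w)$ and whose other rows lie in $W_t$. This space splits along $V_1\oplus V_2$. The invariant is that $Q|_{Y_t}$ has been revealed, and that $Q$ is conditionally uniform among block orthogonal maps with this restriction.

Write the next query as $x=x'+x_1+x_2$, where $x'\in QY_t$ and $x_i\in V_i\cap(QY_t)^\perp$. Conditionally, the vectors $Q^\top x_i$ are independent and uniform on spheres in $V_i\cap Y_t^\perp$. Sample them by drawing a fresh standard Gaussian matrix $G$ and rescaling its projections onto these two spaces. Obtain $W_{t+1}$ by adding the rows of $G$ to $W_t$.

Then $Q^\top x_1$, $Q^\top x_2$ and $Q^\top x$ lie in $Y_{t+1}$, and their rows beyond $t+1$ lie in $W_{t+1}$. Since $J$ is tridiagonal, $JQ^\top x\in Y_{t+1}$. Revealing $Q$ on $Y_{t+1}$ answers the query and restores the invariant.

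Treat the output $x$ as one more query. Row $m$ of $Q^\top x$ lies in $W:=W_{m-1}$. Row $m$ of $Q^\top x^\star$ is $(J^{-1})_{m1}w^\top$, and $\|x^\star\|_H^2=(J^{-1})_{11}$. Applying $z^\top Jz\ge z_m^2/(J^{-1})_{mm}$ to each column gives

$$\|x-x^\star\|_H\ge\gamma\operatorname{dist}(w,W)\,\|x^\star\|_H.$$

The space $W$ is spanned by at most $\bar m^2$ independent Gaussian vectors, so $\mathbb E[1-\operatorname{dist}(w,W)^2]\le\bar m^2/\nu$. For large $\nu$, Markov's inequality makes the success probability less than $1/2$. Averaging over the seed gives a fixed $Q$ with the same property. □

The proof is unchanged if each query $x$ reveals $QJ'Q^\top x$ for *every* tridiagonal $J'$.

### C.3 The hard chain

For $z\ge1$, let $R_k(z):=(\rho(z)^{|i-j|})_{i,j\le k}$ be the Kac–Murdock–Szegő matrix (Kac et al., 1953). Its spectrum lies in the range of its Toeplitz symbol, which is $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]=[z^{-1/2},z^{1/2}]$. Its inverse is tridiagonal, with off-diagonal entries $-\rho/(1-\rho^2)$. Therefore,

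$$T_k(z):=z^{-1/2}R_k(z)^{-1}$$

has spectrum in $[1/z,1]$ and off-diagonal entries $-(1-1/z)/4$.

Two basic chains follow. The first is $L_\perp T_{n+1}(\kappa_\perp)\oplus(\beta)$, with the last coordinate stored and any $\beta\in[L_\perp,L]$. The second, for $\chi\le\kappa$, is $L\,T_{n+1}(\chi)\oplus(\mu)$, with the first $n+1$ coordinates stored and $\beta=L$. Lemma C.1 with $m=n+1$ gives

$$N_{\rm quad}\ge h(\kappa_\perp)\Lambda-1,\qquad N_{\rm quad}\ge h(\chi)\Lambda-1.\tag{C.1}$$

**Lemma C.2** (Subdivided chain)**.** *Suppose $\kappa':=\kappa_\perp/(1+\delta/2)^2>1$, and let $k\ge1$ be an integer with $Z\rho(\chi)^{k-1}\ge8$. Then*

$$N_{\rm quad}\ge(k+1)\,(h(\kappa')\Lambda-1).$$

*Proof.* Write $\rho:=\rho(\chi)$, and set

$$\beta:=L/2,\qquad B_0:=\beta T_k(\chi),\qquad S:=L_\perp T_{n+1}(\kappa'),\qquad s:=\tfrac14L_\perp(1-1/\kappa').$$

Use coordinates $v_1,\dots,v_{n+1}$ and stored blocks $u^{(1)},\dots,u^{(n)}\in\mathbb R^k$. Let $B$ be block diagonal with $n$ copies of $B_0$. Define $E$ and $a>0$ by

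$$(Ev)^{(i)}:=a(v_ie_1+v_{i+1}e_k),\qquad a^2(B_0^{-1})_{1k}=a^2\frac{\sqrt\chi}{\beta}\rho^{k-1}=s.$$

Let $J$ have blocks $B$, $E$, and $C:=S+E^\top B^{-1}E$.

*Tridiagonal structure.* The two summands of $C$ are tridiagonal, with off-diagonal entries $-s$ and $s$. Thus $C$ is diagonal, and $J$ is tridiagonal in the order $v_1,u^{(1)},v_2,\dots,u^{(n)},v_{n+1}$.

*Coupling.* We have $\|B_0^{-1}e_1\|^2\le\|B_0^{-1}\|(B_0^{-1})_{11}\le\chi^{3/2}/\beta^2$, and the same bound holds for $e_k$. Each $v_i$ enters at most two blocks, so

$$\|K\|^2\le\frac{4a^2\chi^{3/2}}{\beta^2}=\frac{4s\chi}{\beta\rho^{k-1}}\le\frac{2\delta^2}{Z\rho^{k-1}}\le\frac{\delta^2}4.$$

Since $Z\ge8$, we also have $L_\perp\chi/\beta=2\delta^2/Z\le\delta^2/4$. In particular, $16L_\perp I\preceq(\beta/\chi)I\preceq B\preceq\beta I$.

*Spectrum.* The map $(u,v)\mapsto(u-Kv,v)$ and its inverse have norm at most $1+\delta/2$. The spectrum of $S$ lies in $[\mu(1+\delta/2)^2,L_\perp]$. Hence (B.1) gives $\mu I\preceq J\preceq\frac{25}{32}LI$. On the subspace $u=Kv$, of codimension $r=nk$, the Rayleigh quotient is at most $L_\perp$. Thus $\lambda_{r+1}(J)\le L_\perp$, while $\lambda_r(J)\ge\beta/\chi$ by interlacing.

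*Subspace error.* A unit vector in the trailing eigenspace satisfies $(\beta/\chi)\|u-Kv\|^2\le L_\perp$. It follows that $\|u-Kv\|\le\delta/2$ and $\|u\|\le\delta$. This eigenspace has the same dimension as $\{u=0\}$, so their projectors differ by at most $\delta$.

Therefore $J$ is a chain. The $v$-block of $J^{-1}$ is $S^{-1}$, so Lemma C.1 applies with $m=n(k+1)+1$ and $\gamma=\rho(\kappa')^n$. Choose the largest integer $n<h(\kappa')\Lambda$. If $n=0$, the claim is trivial. □

### C.4 Proof of Theorem 3.2

We bound each term of $\Xi$. Since $\kappa'\ge\frac{16}{25}\kappa_\perp\ge2.56$ and $\Lambda\ge\log10$, we have $h(\kappa')\Lambda\ge3/2$. Hence $h(\kappa')\Lambda-1=\Omega(\sqrt{\kappa_\perp}\Lambda)$. The same holds with $\kappa_\perp$ in place of $\kappa'$, so (C.1) gives the first term and $N_{\rm quad}\ge1$. It then gives $2N_{\rm quad}\ge h(\chi)\Lambda$, which is the second term.

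For the third term, we may assume $\chi>1$. If $Z\ge64$, apply Lemma C.2 with

$$k:=1+\lfloor h(\chi)\log(Z/8)\rfloor\ge\tfrac12h(\chi)\log Z\ge\tfrac12h(\chi)\log(1+\sqrt Z).$$

If $Z<64$, the third term is at most $\delta\sqrt\kappa$. Put $\chi':=\delta^2\kappa/(64\kappa_\perp)<\chi$. If $\chi'\le2$, then $\delta\sqrt\kappa=O(\sqrt{\kappa_\perp})$ and the first term suffices. Otherwise, every instance for $\chi'$ is an instance for $\chi$, and its value of $Z$ is $64$. The preceding case gives $\Omega(\sqrt{\kappa_\perp\chi'}\,\Lambda)=\Omega(\delta\sqrt\kappa\,\Lambda)$. □

### C.5 Proof of Theorem 3.3

*Lower bound.* For $j=0$, use (C.1). For $j\ge1$, the identity $\rho(\chi)=\tau/(\sqrt\chi+1)^2$ gives $Z\rho(\chi)^{j-1}\to\infty$. Apply Lemma C.2 with $k=j$, noting that $\kappa'\to\kappa_\perp$.

*Upper bound.* In scaled coordinates, $\|I-B\|\le\tau$ and $A\tau^j\to0$. Fix a large integer $n$. Let $1-sq(s)$ be the degree-$n$ Chebyshev residual polynomial on $[1,\kappa_\perp]$, whose absolute value there is at most $2\rho(\kappa_\perp)^n$. Error terms below may depend on $n$, $j$ and $\kappa_\perp$, but are uniform over instances.

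Normalize the current error $e=(e_u,e_v)$ so that $\|e\|_H=1$, and put $w:=e_u-Ke_v$. By (B.1),

$$\nabla_uf=Bw,\qquad\nabla_vf=Se_v-K^\top Bw.$$

A *relaxation* $u\leftarrow u-\nabla_uf$ multiplies $w$ by $I-B$. One cycle has three stages.

1. Perform $j+1$ relaxations and evaluate $g:=\nabla_vf$. Then $w=o(1)$ and $\|g-Se_v\|\le\sqrt{A\chi}\,\tau^{j+1}=o(1)$.

2. For a vector $z$, start from $u_0=0$ and iterate $u_{i+1}=u_i-(Bu_i+Ez)$. The $v$-part of $H(u_j,z)$ is $\widehat Sz$, where
$$\widehat S=S+K^\top B(I-B)^jK,\qquad\|\widehat S-S\|\le A\tau^j=o(1).$$
Each product with $\widehat S$ costs $j+1$ queries. Update $v\leftarrow v-q(\widehat S)g$. The polynomial $q$ is fixed, and the spectrum of $S$ lies in $[1,\kappa_\perp+o(1)]$. The new error therefore satisfies $\|e_v\|_S\le2\rho(\kappa_\perp)^n+o(1)$.

3. The update changed $w$ by $O(\sqrt A)$. Perform $j$ more relaxations, after which $\|w\|=o(1)+O(\sqrt A\,\tau^j)=o(1)$.

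The cycle uses $(j+2)+(n-1)(j+1)+j=(n+1)(j+1)$ queries. Far enough along the parameter sequence, it contracts the $H$-norm error by $3\rho(\kappa_\perp)^n$. Repeating it gives

$$\limsup\frac{N_{\rm quad}}{\Lambda}\le\frac{(n+1)(j+1)}{n/h(\kappa_\perp)-\log3}.$$

Let $n\to\infty$. □

## D Proofs for a Varying Hessian

### D.1 Proof of Theorem 4.1

We use scaled coordinates, so (B.2) and (B.3) hold at every point.

**The case $Z\le1$.** Consider the squared norm $\|u\|^2+(2\kappa_\perp+A)\|v\|^2$. The bound $x^\top Hx\le2\|u\|_B^2+2\|v\|_C^2$ and (B.3) show that $f$ has condition number $O(\kappa_\perp+\chi+\delta^2\kappa)$ in this norm. Nesterov's method uses $O(\sqrt{\kappa_\perp+\chi+\delta^2\kappa}\,\Lambda)$ gradients.

If $\chi<2$, then $\delta^2\kappa\le2\kappa_\perp$. If $\chi\ge2$, then $h(\chi)\ge\sqrt\chi/7$ and $\log(1+\sqrt Z)\ge\sqrt Z\log2$. In both cases the cost is $O(\Xi\Lambda)$.

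**The case $Z>1$.** Now $A\ge\chi$. Define

$$|x|^2:=\|u\|^2/A+\|v\|^2,\qquad\lambda:=2\kappa_\perp,$$

and let $|\cdot|_*$ be the dual norm. By (B.3), $f$ is $\frac13$-strongly convex in $|\cdot|$.

**Lemma D.1** (Proximal step)**.** *Given $y$, we can use $O(1+h(\chi)\log(2Z))$ gradients to find a point $x$ whose gradient $g:=\nabla f(x)$ satisfies*

$$\langle g,y-x\rangle\ge|g|_*^2/(2\lambda).\tag{D.1}$$

*Proof.* Let $F(x):=f(x)+\frac\lambda2|x-y|^2$, with minimizer $x_F=(u_F,v_F)$. Put $m_0:=\chi^{-1}+\lambda/A$. The blocks of $\nabla^2F$ satisfy

$$m_0I\preceq B_F\preceq\chi m_0I,\qquad\|K_F\|\le\sqrt A,\qquad\lambda I\preceq S_F\preceq3\lambda I.$$

Here $B_F=B+(\lambda/A)I$ and $K_F=B_F^{-1}BK$. The upper bound on $S_F$ follows by evaluating the quadratic form at $u=Kv$.

Let $u^\star(v)$ minimize $F(\cdot,v)$, and set $\phi(v):=F(u^\star(v),v)$. By the implicit function theorem, $u^\star$ has derivative $K_F$ and $\nabla^2\phi=S_F$. For fixed $v$, the map $u\mapsto\nabla_uF$ is a diffeomorphism of $\mathbb R^r$. As a function of $\nabla_uF$, the vector $\nabla_vF$ has derivative $-K_F^\top$. Integrating from zero gives

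$$\|\nabla_vF(u,v)-\nabla\phi(v)\|\le\sqrt A\,\|\nabla_uF(u,v)\|.\tag{D.2}$$

*Inner solve.* From $(u,v)$, we seek $u^+$ with

$$\|\nabla_uF(u^+,v)\|\le\frac{\lambda}{6A}\|u-u^\star(v)\|=\frac{m_0}{6(16Z+1)}\|u-u^\star(v)\|.\tag{D.3}$$

If $\chi<2$, gradient descent contracts distances by $(\chi-1)/(\chi+1)\le2\rho(\chi)\le\sqrt{\rho(\chi)}$. It achieves (D.3) within the stated budget.

If $\chi\ge2$, we use the following published bound. On a convex $\beta$-smooth function, $n$ gradients suffice to reach gradient norm $O(\beta R/n^2)$ from distance $R$ to a minimizer. It is obtained by running Nesterov's method followed by OGM-G (Kim & Fessler, 2021; Nesterov et al., 2021). With $n=O(\sqrt\chi)=O(h(\chi))$, the gradient norm becomes at most $m_0R/2$, so the distance halves. Repeating $O(\log(2Z))$ times gives (D.3).

*Alternation.* Start from $(u_0,v_0)=y$. Obtain $u_{i+1}$ from $(u_i,v_i)$ by the inner solve, and set

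$$v_{i+1}:=v_i-\nabla_vF(u_{i+1},v_i)/(2\lambda).$$

Let $a_i:=\|u_i-u^\star(v_i)\|/\sqrt A$ and $b_i:=\|v_i-v_F\|$. By (D.2) and (D.3), the gradient used differs from $\nabla\phi(v_i)$ by at most $\lambda a_i/6$. An exact step would at least halve $b_i$, so

$$b_{i+1}\le\tfrac12b_i+\tfrac1{12}a_i,\qquad\|v_{i+1}-v_i\|\le\tfrac32b_i+\tfrac1{12}a_i.$$

The inner solve reduces the distance to $u^\star(v_i)$ at least sixfold, and $u^\star$ is $\sqrt A$-Lipschitz. Hence $a_{i+1}\le\frac14a_i+\frac32b_i$. It follows that

$$a_i+6b_i\le(3/4)^i(a_0+6b_0)\le8(3/4)^i|y-x_F|.$$

Return $x:=(u_9,v_8)$. Then

$$|\nabla F(x)|_*\le\sqrt A\|\nabla_uF(x)\|+\|\nabla_vF(x)\|\le\tfrac\lambda2(a_8+6b_8)\le\tfrac\lambda2|y-x_F|.$$

Strong convexity gives $|x-x_F|\le\frac12|y-x_F|$, and therefore $|\nabla F(x)|_*\le\lambda|x-y|$. Expanding the square of this inequality proves (D.1). □

*Acceleration.* Start from $z_0=x_0$, and set $\alpha_n:=n/(2\lambda)$ and $w_n:=n(n+1)/(4\lambda)$. For $n\ge1$, apply Lemma D.1 at

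$$y_n:=(w_{n-1}x_{n-1}+\alpha_nz_{n-1})/w_n$$

to obtain $x_n$ and $g_n$. Update $z_n:=z_{n-1}-\alpha_n(A\nabla_uf(x_n),\nabla_vf(x_n))$. With $D_n:=f(x_n)-f(x^\star)$, convexity and (D.1) give

$$\begin{aligned}w_nD_n-w_{n-1}D_{n-1}&\le w_n\langle g_n,x_n-y_n\rangle+\alpha_n\langle g_n,z_{n-1}-x^\star\rangle\\&\le\tfrac12\big(\alpha_n^2-w_n/\lambda\big)|g_n|_*^2+\tfrac12|z_{n-1}-x^\star|^2-\tfrac12|z_n-x^\star|^2.\end{aligned}$$

The first term in the last line is nonpositive. Summing yields $D_n\le2\lambda|x_0-x^\star|^2/n^2\le24\kappa_\perp D_0/n^2$. Restarting every $\lceil10\sqrt{\kappa_\perp}\rceil$ steps reduces the gap at least fourfold each time. The total cost is

$$O\big(\sqrt{\kappa_\perp}\,[1+h(\chi)\log(2Z)]\,\Lambda\big)=O(\Xi\Lambda).\qquad\square$$

### D.2 Proof of Corollary 4.2

Put $\sigma:=\Delta/L\le1/16$, so that $L/L_\perp=\sigma^{-p}$ and $p\ge1$.

*Upper bound.* Let $P$ span the leading eigenspace of $H_s$, and set $\widetilde B:=(1+2\sigma)P^\top H_sP$. The leading spectrum of $H_s$ lies at least $L/4$ above the trailing spectrum of $H(x)$. The sine theorem of Davis & Kahan (1970) bounds the projector error by the perturbation norm divided by this separation. Thus Assumption 2.2 holds with $\delta=4\sigma$ and $\chi=(1+2\sigma)/(1-2\sigma)$. Since $\rho(\chi)\le2\sigma$ and $Z\le L/L_\perp$, we have $\Xi=O(p\sqrt{\kappa_\perp})$. Apply Theorem 4.1.

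*Lower bound.* Take $\beta=L/2$ and $H_s:=\beta PP^\top+\mu(I-PP^\top)$. This matrix is unchanged by the rotations in Lemma C.1, so it reveals nothing further.

For $p<3$, use the first basic chain, which is within $L_\perp\le\Delta$ of $H_s$. For $p\ge3$, use Lemma C.2 with $\delta=\sigma$, $\chi=1+\sigma$, and $k=\lfloor(p-1)/2\rfloor$. Its hypothesis holds because $\rho(\chi)\ge\sigma^2$ and $Z\rho(\chi)^{k-1}\ge\sigma^{2k-p}/2\ge8$. For any admissible $k$, the blocks satisfy

$$\|B-\beta I\|\le\sigma L/2,\qquad\|E\|\le\beta\|K\|\le\sigma L/4,\qquad\|C-\mu I\|\le L_\perp+\beta\|K\|^2\le\sigma^2L/4.$$

Hence $\|J-H_s\|\le\Delta$, and $k+1=\Omega(p)$.

*Leading constant.* In both directions, $\delta$ and $\chi-1$ are of order $\sigma$. The hypotheses of Theorem 3.3 hold with $j=\lfloor p\rfloor-1$. Its proof uses the same two types of chain, now with $k=j$, so it applies here. □

### D.3 Proof of Proposition 4.3

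For $p\ge3$, take the subdivided chain from Appendix D.2. For $t\in[0,1]$, define

$$B(t):=\beta I-t(\beta I-B),\qquad E(t):=tE.$$

Choose a diagonal $C(t)$ so that the Schur complement $S(t)$ has the same diagonal as $S$. This gives tridiagonal matrices $J(t)$ with $J(1)=J$. The pair $(P,\beta I)$ is exact for the diagonal matrix $J(0)$.

Both $E$ and $\beta I-B$ have nonnegative entries. The Neumann series shows that $B(t)^{-1}$ is entrywise nonnegative and nondecreasing in $t$. Thus $\|K(t)\|\le\|K\|$, and $S(t)$ is a convex combination of $S$ and its diagonal. The spectral bounds in Lemma C.2 therefore hold for every $J(t)$. Differentiating the blocks gives $\|J'(t)\|=O(\|E\|+\|B-\beta I\|)=O(\Delta)$. For $p<3$, let $J(t)$ be constant and equal to the basic chain of Appendix D.2.

Form $H(t)=QJ(t)Q^\top$ and $b$ as in Lemma C.1. Fix a smooth $\xi:\mathbb R\to[0,1]$ with $\xi(0)=0$ and $\xi=1$ on $[1/2,\infty)$. Add a scalar coordinate $y$, and define

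$$f(x,y):=\tfrac12x^\top H(\xi(y/\omega))\,x-\zeta b^\top x+\tfrac\mu2(y-\omega)^2$$

on $\mathcal N:=\{\|x\|<R,\ |y|<2\omega\}$, with $\zeta:=\mu R/2$.

As $R\to0$, the Hessian is $H(\xi(y/\omega))\oplus(\mu)+o(1)$, and the third derivative has norm $O(\Delta/\omega)+o(1)$. Both estimates are uniform on $\mathcal N$ and in $Q$. The stated regularity bounds follow for small $R$. The pair is exact at $(0,0)$, and the minimizer is $(\zeta H(1)^{-1}b,\omega)$. Start the method at $(0,\omega)$.

For small $R$, every point with $y<\omega/2$ has a larger value than the starting point. A successful output must therefore solve the quadratic with Hessian $H(1)$ to accuracy $\varepsilon$. Each query is answered by applying $H(t)$ and its first two derivatives to at most two vectors. By the remark after Lemma C.1, the lower bound of Appendix D.2 decreases by at most a factor of two. □

### D.4 Proof of Corollary 4.4

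For the upper bound, either apply Theorem 4.1 directly, or first compute $P^\top HP$ with $r$ HVPs and apply it with $\chi=1$.

For the lower bound, embed a chain of size $\bar m$ along orthonormal vectors $q_1,q_2,\dots$, with linear term $b=q_1$. Place stored coordinates in $\operatorname{range}(P)$ and the others in its complement. Let the Hessian be $\beta I$ and $\mu I$ on the unused parts of these two spaces. This padding preserves both assumptions.

After query $t$, choose $q_{t+1}$ orthogonal to all queries so far, and keep later vectors orthogonal to them as well. The answer then depends only on $q_1,\dots,q_{t+1}$. After $m-2$ queries, $q_m$ can be chosen orthogonal to the output, so the relative error is at least $\gamma$. This proves Lemma C.1 for deterministic methods whenever $r\ge2\bar m$. The first basic chain needs only $r\ge1$, since its stored coordinate is decoupled.

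Every chain in Appendix C.4 has size at most $N_{\rm quad}+2\le c_1\Xi\Lambda$, for an absolute constant $c_1$. There are three cases.

- If $r\ge2c_1\Xi\Lambda$, all these chains fit and give $\Omega(\Xi\Lambda)$.
- If $r\le2c_1\sqrt{\kappa_\perp}\Lambda$, the first basic chain gives $\Omega(r+\sqrt{\kappa_\perp}\Lambda)$.
- Otherwise, decrease $\chi$ until $r=2c_1\Xi\Lambda$. This is possible because $\Xi$ is continuous and equals $\sqrt{\kappa_\perp}$ at $\chi=1$. The resulting subclass requires $\Omega(r)=\Omega(r+\sqrt{\kappa_\perp}\Lambda)$ queries. □
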